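\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\x}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\T}{\mathrm{T}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}

\title{\bf On Factorial Convergence of an Extended BB-like Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Barzilai-Borwein (BB) method is generically superlinear on two-dimensional convex quadratics. We ask whether the same is true of Xu's LEFT and RIGHT step sizes, which lie outside the interval between the two BB steps. For the LEFT method it is, at a rate of a different kind. For every condition number $\kappa>1$ and almost all initial data,
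\[
\frac{\|\g_{k+6}\|}{\|\g_k\|}\sim\frac{5184\,\kappa(\kappa-1)^2}{(\kappa+1)^4}\,\frac{1}{k^4},
\]
so the gradient norm is $(k!)^{-2/3}$ up to a geometric factor. Apart from one repelling equilibrium, all initial data give decay at least as fast as $C^k(k!)^{-1/3}$, and the exponent $1/3$ is sharp. The generic law persists on an open set for smooth nonquadratic functions of two variables. For the RIGHT method the answer is negative: when $\kappa$ is close to one, it converges only linearly on an open set of initial data.
\end{abstract}

\section{Introduction}
To minimize a smooth function $f$, a gradient method iterates
\[
\x_{k+1}=\x_k-\alpha_k^{-1}\g_k,\qquad \g_k=\nabla f(\x_k).
\]
Write $\sss_{k-1}=\x_k-\x_{k-1}$ and $\yy_{k-1}=\g_k-\g_{k-1}$. Barzilai and Borwein \cite{BB} introduced the choices
\[
\alpha_k^{BB1}=\frac{\sss_{k-1}^{\T}\yy_{k-1}}{\sss_{k-1}^{\T}\sss_{k-1}},\qquad
\alpha_k^{BB2}=\frac{\yy_{k-1}^{\T}\yy_{k-1}}{\sss_{k-1}^{\T}\yy_{k-1}}.
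\]
On a two-dimensional quadratic, the logarithm of the ratio of the gradient components then obeys a linear recurrence with roots of modulus $\sqrt2$. This gives R-superlinear convergence away from one equilibrium \cite{BB,Dai}. Superlinear convergence in the plane has also been proved for convex combinations of the two steps \cite{DHL}. For BB1 it occurs on an open set in dimension three \cite{Gu}, and it fails on an open set in every dimension $n\ge4$ \cite{LJH}. The worst-case linear factor of both BB rules is $(\kappa-1)/(\kappa+1)$ \cite{YY}.

Recently, Xu \cite{Xu} derived two scalars outside the BB interval,
\begin{equation}\label{eq:LR}
\alpha_k^{L}=\frac{\alpha_k^{BB1}}{1+\sin\theta_k}\le\alpha_k^{BB1},\qquad
\alpha_k^{R}=\frac{\alpha_k^{BB1}}{1-\sin\theta_k}\ge\alpha_k^{BB2},
\end{equation}
where $\theta_k=\angle(\sss_{k-1},\yy_{k-1})$. They define the LEFT and RIGHT methods. The analysis in \cite{Xu} treats R-linear convergence and stability in two dimensions, after replacing $1+\sin\theta_k$ by a constant $p$. It finds that the frozen LEFT model can have an attracting equilibrium. Freezing $p$, however, discards the fact that \eqref{eq:LR} approaches an eigenvalue when the gradient approaches an eigenvector. This is the source of superlinear convergence for BB, so it is natural to ask:
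\begin{center}
\emph{Are the actual LEFT and RIGHT methods superlinear in the plane, and at what rate?}
\end{center}

In this work, we show that both methods are perturbations of a recurrence of period six. The exponential amplification behind \cite{BB,Dai,DHL} is absent, and the outcome depends on a slow drift. For the LEFT method we control this drift globally. We obtain the sharp bound $C^k(k!)^{-1/3}$ for all initial data off the equilibrium (Theorem~\ref{thm:all}), and an exact law with exponent $2/3$ for almost all initial data (Theorem~\ref{thm:generic}). To our knowledge, no exact factorial rate was previously known for a BB-like step size. We also settle the stability question of \cite{Xu} for the actual LEFT method in the plane: the generic gradient norm is eventually decreasing if and only if $\kappa<2$. The RIGHT method can be merely linear on an open set (Theorem~\ref{thm:right}).

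Section~\ref{sec:rec} derives the recurrences, Section~\ref{sec:conv} analyzes them, and Section~\ref{sec:non} treats nonquadratic functions. The norm $\|\cdot\|$ is Euclidean. We write $a\asymp b$ if $a/b$ lies between two positive constants, and $a\sim b$ if $a/b\to1$. The letter $C$ denotes positive constants that may change from line to line.

\section{Derivation of the exact recurrences}\label{sec:rec}
After a rotation and a scaling, a strictly convex quadratic on $\mathbb{R}^2$ with condition number $\lambda>1$ becomes
\begin{equation}\label{eq:quad}
f(\x)=\tfrac12(\x-\x_*)^{\T}A(\x-\x_*),\qquad A=\operatorname{diag}(\lambda,1).
\end{equation}
This also covers Hessians of any size with two distinct eigenvalues, since the gradients then remain in a plane.

The \emph{initial data} are $(\x_1,\alpha_1)\in\mathbb{R}^2\times(0,\infty)$, and \eqref{eq:LR} is used for $k\ge2$. A run \emph{terminates} if some $\g_k$ vanishes, and is \emph{infinite} otherwise. Put
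\[
r_k=\bigl|\g_k^{(1)}/\g_k^{(2)}\bigr|,\qquad d=1+\lambda,\qquad c=1+\lambda^{-1},\qquad \Delta=d-c,\qquad \bar r=\lambda^{-1/2}.
\]
For positive $r\ne\bar r$, define $W(r)>1$ and $F(r)$ by
\begin{equation}\label{eq:W}
W(r)-\frac1{W(r)}=\frac{2dr}{|1-\lambda r^2|},\qquad F(r)=\frac{W(r)}{r}.
\end{equation}

\begin{lemma}\label{lem:rec}
A LEFT or RIGHT run is infinite if and only if no $r_k$ belongs to $\{0,\bar r,\infty\}$. As long as these values are avoided,
\begin{equation}\label{eq:rec}
r_{k+2}=\frac{r_{k+1}}{r_k}\,W(r_k)\quad\text{(LEFT)},\qquad
r_{k+2}=\frac{r_{k+1}}{r_k}\,\frac1{W(r_k)}\quad\text{(RIGHT)}.
\end{equation}
For the LEFT method, moreover,
\begin{equation}\label{eq:xi}
|\g^{(2)}_{k+2}|=\xi(r_k)\,|\g^{(2)}_{k+1}|,\qquad
\xi(r)=\frac{\lambda-1}{|F(r)+\lambda\operatorname{sgn}(r-\bar r)|}.
\end{equation}
\end{lemma}
\begin{proof}
If $\g_k$ is an eigenvector, then $\alpha_{k+1}$ is its eigenvalue, and the run terminates. Conversely, the last nonzero gradient of a terminating run is an eigenvector.

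Let $r=r_k\in(0,\infty)$, $m_i=1+\lambda^ir^2$ and $S=\sqrt{m_0m_2}$. Then $\sin\theta_{k+1}=(\lambda-1)r/S$, and $t=1/\alpha^L_{k+1}$ satisfies
\[
m_1S(1-t)=(\lambda-1)r(rS-m_0),\qquad m_1S(\lambda t-1)=(\lambda-1)(S+\lambda rm_0).
\]
For the RIGHT method, replace $S$ by $-S$. At $r=\bar r$ these formulas give $t=1$ for LEFT and $t=1/\lambda$ for RIGHT, so the run terminates. For $r\neq\bar r$, we use the identities
\[
(S+\lambda rm_0)(\lambda r^2-1)=(rS-m_0)(S+dr),\qquad S^2-d^2r^2=(\lambda r^2-1)^2.
\]
The first gives
\[
u:=\frac{\lambda t-1}{1-t}=\frac{dr\pm S}{r(\lambda r^2-1)},
\]
with the upper sign for LEFT. The second gives $W^{\pm1}=(S\pm dr)/|\lambda r^2-1|$. Now $r_{k+2}=|u|r_{k+1}$ proves \eqref{eq:rec}, and $1-t=(\lambda-1)/(\lambda+u)$ proves \eqref{eq:xi}.
\end{proof}

As in the analysis of BB \cite{BB,Dai}, we take logarithms. Let
\[
z_k=\log r_k,\qquad \bar z=\log\bar r<0,\qquad \psi(z)=\log W(e^z)>0,\qquad \psi_k=\psi(z_k).
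\]
Equation \eqref{eq:W} gives
\begin{equation}\label{eq:psi}
\sinh\psi(z)=\frac{\cosh\bar z}{|\sinh(z-\bar z)|},\qquad \psi'(z)=-\tanh\psi(z)\coth(z-\bar z).
\end{equation}
Thus $\psi$ increases to the left of $\bar z$ and decreases to its right. Both $\psi$ and $|\psi'|$ tend to $\infty$ at $\bar z$ and to $0$ at $\pm\infty$. More precisely,
\begin{equation}\label{eq:tails}
\log W(r)=dr+O(r^3)\quad(r\to0),\qquad \log W(r)=c/r+O(r^{-3})\quad(r\to\infty).
\end{equation}

\begin{property}\label{prop:W}
We have $W(r)>1+dr$ for $r<\bar r$, and $1/W(r)>1-c/r$ for all $r\ne\bar r$. There is also $\delta=\delta(\lambda)\in(0,1]$ such that
\begin{equation}\label{eq:key}
W(s)-cs\Bigl(\frac1t+\frac1{W(t)}\Bigr)\ge1+\delta s\qquad(0<s\le1\le t,\ s\ne\bar r).
\end{equation}
\end{property}
\begin{proof}
For $r<\bar r$ we have $2(W-1)>W-1/W>2dr$. The second claim is trivial unless $\tau=c/r<1$. In that case $\lambda c^2>4$ gives
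\[
W-\frac1W<\frac{2\tau}{1-\tau^2/4}<\frac{2\tau(1-\tau/2)}{1-\tau}=\frac1{1-\tau}-(1-\tau),
\]
so $W<1/(1-\tau)$.

Let $w=W(1)$. The first claim and the monotonicity of $W$ on $(\bar r,1]$ give
\[
W(s)\ge1+\min\{d,w-1\}\,s.
\]
For $\tau=1/t\in(0,1]$, equation \eqref{eq:W} gives
\[
\frac1{W(t)}=\tan\Bigl(\frac\pi4-\frac\phi2\Bigr),\qquad \phi=\arctan\tau+\arctan\frac{\tau}{\lambda}\in\Bigl(0,\frac\pi2\Bigr).
\]
Since $\phi$ is concave in $\tau$, the function $\tau+1/W(1/\tau)$ is convex. Its endpoint values are $1$ and $1+1/w$, so it is at most $1+1/w$.

It remains to check that $c(1+1/w)<\min\{d,w-1\}$. We have $w-1/w=2+4/(\lambda-1)$. Hence $1+1/w<\lambda=d/c$, and
\[
c\Bigl(1+\frac1w\Bigr)<1+\frac1w+\frac2\lambda<1+\frac1w+\frac4{\lambda-1}=w-1.\qedhere
\]
\end{proof}

\section{Convergence and Stability analysis}\label{sec:conv}
Without the factors $W^{\pm1}$, every solution of \eqref{eq:rec} would have period six. We now determine the cumulative effect of these factors.

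\subsection{Analysis of the LEFT method}
Put $h(z)=\psi(z)-z=\log F(e^z)$. Then
\begin{equation}\label{eq:z}
z_{k+2}=z_{k+1}+h(z_k),\qquad z_{k+3}=-z_k+\psi_k+\psi_{k+1},
\end{equation}
and consequently
\begin{equation}\label{eq:six}
z_{k+6}-z_k=(\psi_{k+3}-\psi_k)+(\psi_{k+4}-\psi_{k+1}).
\end{equation}
The state $(z_k,z_{k+1})$ evolves under the map $G(a,b)=(b,b+h(a))$.

The function $F$ exceeds $1$ for $r\le1$ and decreases to $0$ on $(\bar r,\infty)$. Hence $F(r)=1$ has a unique solution $r^*=e^{z^*}>1$. We call a run \emph{stationary} if $r_1=r_2=r^*$. It has $\alpha_k=(\lambda+1)/2$ and $\|\g_{k+1}\|/\|\g_k\|=(\lambda-1)/(\lambda+1)$ for all $k$. The characteristic equation of $G$ at this equilibrium is
\begin{equation}\label{eq:char}
\mu^2-\mu+q=0,\qquad q=1-\psi'(z^*)>1.
\end{equation}
Both roots have modulus $\sqrt q$, so the equilibrium is repelling for every $\lambda>1$.

Call an index $j$ a \emph{crossing} if $r_j\le1<r_{j+1}$. Since $z_{k+3}>-z_k$, the inequality $r_k\le1$ forces one of $k,k+1,k+2$ to be a crossing.

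\begin{lemma}\label{lem:cross}
Every infinite nonstationary run has a crossing. An infinite run whose first step is an exact line search is nonstationary and has a crossing $j\le4$.
\end{lemma}
\begin{proof}
Suppose that $z_k>0$ for all $k$. By \eqref{eq:z}, all $z_k$ lie in $[0,2\psi(0)]$, and so does $z^*=\psi(z^*)$. On this interval $h'\le-q_0$ for some $q_0>1$. Thus $e_k=z_k-z^*$ satisfies $e_{k+2}=e_{k+1}-q_ke_k$ with $q_k\ge q_0$.

If $e_{k+1}e_{k+2}\ge0$, then $\max\{|e_{k+1}|,|e_{k+2}|\}\ge|e_{k+2}-e_{k+1}|\ge q_0|e_k|$. Otherwise,
\[
|e_{k+3}|=|e_{k+2}|+q_{k+1}|e_{k+1}|\ge|e_{k+2}-e_{k+1}|\ge q_0|e_k|.
\]
Hence $\sup|e_k|\ge q_0\sup|e_k|$, and the run is stationary.

An exact first step makes $\g_2$ orthogonal to $\g_1$. Then $z_2=-z_1$, so $r_1\le1$ or $r_2\le1$.
\end{proof}

We measure the amplitude of a state by the diameter of $\{0,z_k,z_{k+1}\}$, namely
\[
N_k=\tfrac12\bigl(|z_k|+|z_{k+1}|+|z_{k+1}-z_k|\bigr).
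\]
This is an invariant of the period-six recurrence. Using an invariant of a related equation as an approximate Lyapunov function is a known technique for delay difference equations; see \cite{GJL}. By \eqref{eq:z},
\begin{equation}\label{eq:diam}
N_{k+1}=\operatorname{diam}\{0,\,z_k-\psi_k,\,z_{k+1}\}.
\end{equation}

\begin{lemma}\label{lem:grow}
If $j$ is a crossing of an infinite run, there is a crossing $j'\in\{j+5,j+6,j+7\}$ with
\begin{equation}\label{eq:gain}
\frac{r_{j'+1}}{r_{j'}}\ge\frac{r_{j+1}}{r_j}+\delta.
\end{equation}
Moreover, $N_k\ge\log(k-j+1)-C$ for all $k\ge j$, where $C$ depends only on $\lambda$.
\end{lemma}
\begin{proof}
Let $s=r_j$ and $t=r_{j+1}$. Then $r_{j+2}=tW(s)/s$ and $r_{j+3}=W(s)W(t)/s$. We have $ab\ge a+b-1$ for $a,b\le1$. Therefore \eqref{eq:z} and Property~\ref{prop:W} give
\begin{align*}
\frac1{r_{j+5}}=\frac{r_{j+2}}{W(r_{j+2})W(r_{j+3})}
&\ge r_{j+2}\Bigl(1-\frac c{r_{j+2}}-\frac c{r_{j+3}}\Bigr)\\
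&=\frac ts\Bigl[W(s)-cs\Bigl(\frac1t+\frac1{W(t)}\Bigr)\Bigr]\ge\frac ts+\delta.
\end{align*}
In particular $r_{j+5}<1$, so some $j'\in\{j+5,j+6,j+7\}$ is a crossing. In these three cases, respectively,
\[
\frac{r_{j+6}}{r_{j+5}}>\frac1{r_{j+5}},\qquad
\frac{r_{j+7}}{r_{j+6}}=F(r_{j+5})>\frac1{r_{j+5}},\qquad
\frac{r_{j+8}}{r_{j+7}}\ge r_{j+8}>\frac1{r_{j+5}}.
\]
This proves \eqref{eq:gain}. Iterating, we obtain crossings $j=j_0<j_1<\cdots$ with gaps at most $7$ and $N_{j_m}\ge\log(1+m\delta)$.

By \eqref{eq:diam}, $N_{k+1}\ge N_k$ if $z_k\le0$, and $N_{k+1}\ge N_k-\psi(0)$ if $z_k>0$. This extends the bound to the indices between the crossings.
\end{proof}

\begin{theorem}\label{thm:all}
For problem \eqref{eq:quad}, every infinite nonstationary LEFT run satisfies
\begin{equation}\label{eq:third}
\|\g_k\|\le C^k\,(k!)^{-1/3}\,\|\g_1\|\qquad(k\ge1)
\end{equation}
for some $C$. If the first step is an exact line search, then every run either terminates or satisfies \eqref{eq:third} with $C$ depending only on $\lambda$. For every $\lambda>1$, some initial data give $\|\g_k\|=(k!)^{-1/3}e^{O(k)}$.
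\end{theorem}
\begin{proof}
Put $v_k=z_{k+1}-z_k$ and $\Pi_k=|\g_k^{(1)}\g_k^{(2)}|$. Property~\ref{prop:W} gives $F>\lambda+1$ on $(0,\bar r)$, so $\xi\asymp1/(1+F)$ everywhere. For $k\ge2$ it follows that
\[
\Pi_{k+1}/\Pi_k=\xi(r_{k-1})^2F(r_{k-1})\asymp e^{-|v_k|},\qquad \|\g_k\|^2\asymp\Pi_ke^{|z_k|}.
\]
Thus, for $k>i\ge2$ and with constants depending only on $\lambda$,
\begin{equation}\label{eq:var}
2\log\frac{\|\g_k\|}{\|\g_i\|}=|z_k|-|z_i|-\sum_{l=i}^{k-1}|v_l|+O(k-i).
\end{equation}
Both $|z|$ and $\psi(z)$ are at most $|h(z)|+C$, because $z$ is bounded near $\bar z$ and $\psi$ is bounded elsewhere. Since $v_{l+1}=h(z_l)$ and $z_k=v_{k-2}+\psi_{k-2}$, we get
\[
2N_l\le|v_l|+|v_{l+1}|+|v_{l+2}|+C,\qquad |z_k|\le|v_{k-2}|+|v_{k-1}|+C.
\]
Let $j$ be the first crossing and $i=j+1$. For $k\ge i+5$, Lemma~\ref{lem:grow} yields
\[
\log\frac{\|\g_k\|}{\|\g_i\|}\le-\frac12\sum_{l=i}^{k-3}|v_l|+Ck\le-\frac13\sum_{l=i}^{k-5}N_l+Ck\le-\frac13\log\bigl((k-j-4)!\bigr)+Ck.
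\]
A LEFT step or an exact step multiplies the gradient norm by at most $2\lambda$. This proves \eqref{eq:third}, and the uniform version follows from $j\le4$.

For sharpness we use a shooting argument. Since $h(0)>0$ and $h'<-1$ on $(\bar z,\infty)$, the map $h$ has a repelling fixed point $a^*>0$. Define
\[
\Gamma(a)=d\bigl(1+e^{h(h(a))}\bigr)-c\bigl(1+e^{-h(a)}\bigr),
\]
so that $\Gamma(a^*)>0$. Choose a small closed interval $I$ centered at $a^*$ such that $I\cup h(I)\subset(0,\infty)$ and $\Gamma>0$ on $I$. The map $h\circ h$ sends each endpoint of $I$ strictly outside $I$, on the same side.

Suppose $z_k=a\in I$ and $B=r_{k+1}$ is large. Up to errors $O(1/B)$, the numbers $z_{k+2},\dots,z_{k+6}$ are
\[
\log B+h(a),\quad h(a),\quad -\log B,\quad -\log B+h(h(a)),\quad h(h(a)).
\]
By \eqref{eq:tails} and \eqref{eq:six}, $r_{k+7}=B+\Gamma(a)+O(1/B)>B$.

Fix a large $r_2$ and vary $z_1\in I$. Consider the two sets of $z_1$ for which the sequence $z_{6m+1}$ first leaves $I$ on the left and on the right, respectively. They are disjoint and nonempty. They are also relatively open, because a visit to an endpoint is followed at once by an exit on that side. Since $I$ is connected, some $z_1$ belongs to neither set.

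For this run $r_{6m+2}\asymp m$ and $\sum_{l=6m+1}^{6m+6}|v_l|=4\log m+O(1)$. Now \eqref{eq:var} gives $\log\|\g_k\|=-\frac13k\log k+O(k)$. Finally, every pair $(z_1,z_2)$ arises from initial data with $\alpha_1\in(1,\lambda)$, because
\begin{equation}\label{eq:init}
z_2-z_1=\log\Bigl|\frac{\lambda-\alpha_1}{1-\alpha_1}\Bigr|.
\end{equation}
\end{proof}

We next show that the typical exponent is twice as large.

\begin{lemma}\label{lem:trap}
For $M$ sufficiently large, let $\Omega=\{(X,P):X>6M,\ P/X>M\}$.
\begin{enumerate}
\item If $(r_k,r_{k+1})\in\Omega$, then the run is infinite and, componentwise as $m\to\infty$,
\begin{equation}\label{eq:pattern}
(r_{k+6m},\dots,r_{k+6m+5})\sim\Bigl(X_m,\,X_mY_m,\,Y_m,\,\frac1{X_m},\,\frac1{X_mY_m},\,\frac1{Y_m}\Bigr),
\end{equation}
where $X_m\sim\Delta m$ and $Y_m\sim\Delta m/2$.
\item There is $K>|\bar z|$ such that the run enters $\Omega$ whenever $|z_k|$, $|z_{k+1}|$ and $|z_{k+2}|$ all exceed $K$ for some $k$.
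\end{enumerate}
\end{lemma}
\begin{proof}
Write $X=r_k$, $P=r_{k+1}$, $Y=P/X$ and $\varepsilon=1/X+1/Y$. For small $\varepsilon$, equations \eqref{eq:rec} and \eqref{eq:tails} show that $r_{k+2},\dots,r_{k+5}$ equal $Y,1/X,1/P,1/Y$ up to factors $1+O(\varepsilon)$. Hence
\[
\psi_{k+3+i}-\psi_{k+i}=\frac{\Delta+O(\varepsilon)}{r_{k+i}}\qquad(i=0,1,2).
\]
By \eqref{eq:six}, the values six steps later are
\begin{equation}\label{eq:drift}
X'=X+\Delta_1,\qquad P'=P+\Delta_2X,\qquad \Delta_1,\Delta_2=\Delta+O(\varepsilon).
\end{equation}
Take $M\ge\Delta$ so large that $\Delta_1,\Delta_2\in[\Delta/2,3\Delta/2]$ on $\Omega$. We have
\[
Y'=Y\,\frac{1+\Delta_2/Y}{1+\Delta_1/X},\qquad \frac{\Delta_1}{X}\le\frac{\Delta}{4M}\le\frac14.
\]
If $Y\le2M$, then $\Delta_2/Y\ge\Delta/(4M)$, so $Y'\ge Y$. If $Y>2M$, then $Y'>M$. Thus $\Omega$ is invariant under six steps.

Let $X_m,P_m,Y_m$ be the successive values. From \eqref{eq:drift} we first obtain $X_m\asymp m$ and $P_m\asymp m^2$. So $\varepsilon\to0$, and \eqref{eq:drift} then gives $X_m\sim\Delta m$ and $P_m\sim\Delta^2m^2/2$. This proves the first part.

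For the second part, define $a_0=z_k$, $a_1=z_{k+1}$ and $a_{i+2}=a_{i+1}-a_i$. Then $a_{i+3}=-a_i$. As $K\to\infty$, we have $|a_i|\ge K-o(1)$ and $z_{k+i}=a_i+o(1)$ for $i\le7$, uniformly in the run. Some $i\in\{1,\dots,6\}$ has $a_{i-1}<0<a_i$. Both $a_i$ and $a_{i+1}-a_i=-a_{i-1}$ are then at least $K-o(1)$. Hence $(r_{k+i},r_{k+i+1})\in\Omega$ if $K$ is large.
\end{proof}

Call a run \emph{exceptional} if it is infinite, nonstationary, and never enters $\Omega$.

\begin{lemma}\label{lem:null}
Every exceptional run has $N_k=O(k)$. The pairs $(z_1,z_2)$ that generate exceptional runs form a set of measure zero.
\end{lemma}
\begin{proof}
In an exceptional run, $N_k\to\infty$ by Lemmas~\ref{lem:cross} and~\ref{lem:grow}. By Lemma~\ref{lem:trap},
\begin{equation}\label{eq:visit}
\min\{|z_k|,|z_{k+1}|,|z_{k+2}|\}\le K\qquad\text{for all }k.
\end{equation}

\textbf{Step 1}: $N_k=O(k)$. If $|z_k-\bar z|\ge1$, then \eqref{eq:diam} gives $N_{k+1}\le N_k+C$. Suppose instead that $|z_k-\bar z|<1$ and $k$ is large. Then $|z_{k+1}|>K$ and $\psi_{k+1}\le1$. By \eqref{eq:visit}, either $|z_{k+2}|\le K$ or
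\[
|z_{k+2}-z_{k+1}|=|z_{k+3}-\psi_{k+1}|\le K+1.
\]
In both cases $N_{k+1}\le|z_{k+1}|+K+1\le N_k+K+1$.

\textbf{Step 2}: $(z_k)$ has no limit point in $(-\infty,\bar z)$. Suppose $z_k\to a$ along a subsequence, with $a$ finite and $a\ne\bar z$. Along it, $|z_{k+1}|\to\infty$, $|z_{k+2}|\to\infty$ and $z_{k+3}\to h(a)$. Thus $|a|\le K$ by \eqref{eq:visit}, and $h(a)$ is also a limit point. If $s=e^a<\bar r$, Property~\ref{prop:W} gives
\[
F(s)>\frac1s+d>\bar r,\qquad \frac1{F(F(s))}>F(s)-c>\frac1s+\Delta.
\]
Iteration produces a finite limit point below $-K$, which is a contradiction.

\textbf{Step 3}: an area estimate. Choose $\eta>0$ with $|h'|\ge1+\eta$ on $(\bar z,K]$. Let $\omega=1+\eta$ on $[-K,K]$ and $\omega=1$ elsewhere. Fix $\varepsilon>0$ with $(1+2\varepsilon)^3<1+\eta$. Let $E$ be the union of
\[
I_1=(-\infty,a_1),\qquad I_2=(a_2,\bar z),\qquad I_3=(\bar z,\infty).
\]
Take $a_1$ very negative and $a_2$ close to $\bar z$. By \eqref{eq:psi}, $h$ is then monotone on each interval, and $\omega/|h'|$ is at most $1+\varepsilon$ on $I_1$, at most $\varepsilon/2$ on $I_2$, and at most $1$ on $I_3$.

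The infimum $v_0$ of $h$ on $I_1\cup I_2$ tends to infinity as $a_1\to-\infty$ and $a_2\to\bar z$. So we may also assume that $\omega/|h'|\le\varepsilon/2$ at the points of $I_3$ where $h\ge v_0$. Consequently,
\[
\sum_{a\in E,\ h(a)=v}\frac{\omega(a)}{|h'(a)|}\le1+2\varepsilon\qquad\text{for every }v\in\mathbb{R}.
\]
Changing variables in $a$ for fixed $b$, we obtain for every measurable $\Phi\ge0$
\begin{equation}\label{eq:area}
\int_{E\times\mathbb{R}}\omega(a)\,\Phi(G(a,b))\,da\,db\le(1+2\varepsilon)\int_{\mathbb{R}^2}\Phi.
\end{equation}

For an integer $R\ge1$, let $\mathcal B_R$ be the set of $(z_1,z_2)$ whose orbit satisfies \eqref{eq:visit}, $z_k\in E$ and $|z_k|\le Rk$ for all $k$. On this set, $\prod_{k=1}^{3m}\omega(z_k)\ge(1+\eta)^m$. Apply \eqref{eq:area} $3m$ times to the indicator of the square $[-R(3m+2),R(3m+2)]^2$. This gives
\[
(1+\eta)^m\operatorname{area}(\mathcal B_R)\le(1+2\varepsilon)^{3m}\,4R^2(3m+2)^2.
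\]
Letting $m\to\infty$ shows that $\mathcal B_R$ is null.

By Steps 1 and 2, every exceptional pair is mapped into some $\mathcal B_R$ by an iterate of $G$. The Jacobian determinant $-h'(a)$ of $G$ is analytic and not identically zero on each side of $\bar z$. Hence preimages of null sets under $G$ are null, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:generic}
For problem \eqref{eq:quad}, there is an open set of initial data $(\x_1,\alpha_1)$, with complement of measure zero, on which the LEFT run is infinite and
\begin{equation}\label{eq:law}
\lim_{k\to\infty}k^4\,\frac{\|\g_{k+6}\|}{\|\g_k\|}=Q:=\frac{5184\,\lambda(\lambda-1)^2}{(\lambda+1)^4}.
\end{equation}
In particular,
\[
\|\g_k\|=\bigl(Q^{1/6}+o(1)\bigr)^k\,(k!)^{-2/3}.
\]
For these runs, $\|\g_k\|$ is eventually decreasing if and only if $\lambda<2$.
\end{theorem}
\begin{proof}
The initial data whose runs enter $\Omega$ form an open set. In the $(z_1,z_2)$-plane, the remaining points are the equilibrium, the exceptional pairs, and the line $a=\bar z$ together with its iterated preimages. These sets are null. By \eqref{eq:init}, the map $(\x_1,\alpha_1)\mapsto(z_1,z_2)$ is a submersion outside a null set. So the remaining initial data are null as well.

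By \eqref{eq:xi},
\[
\frac{\|\g_{l+1}\|}{\|\g_l\|}=\xi(r_{l-1})\sqrt{\frac{1+r_{l+1}^2}{1+r_l^2}}.
\]
Here $\xi(r)\sim(\lambda-1)r$ as $r\to0$, and $\xi(r)\to1-\lambda^{-1}$ as $r\to\infty$. For the six indices $l$ in \eqref{eq:pattern}, these ratios are therefore asymptotic to
\begin{equation}\label{eq:ratios}
\lambda-1,\quad\frac{1-\lambda^{-1}}{X_m},\quad\frac{1-\lambda^{-1}}{Y_m},\quad1-\lambda^{-1},\quad\frac{\lambda-1}{X_m},\quad\frac{\lambda-1}{Y_m}.
\end{equation}
The product of any six consecutive ratios is thus asymptotic to
\[
\frac{(\lambda-1)^6}{\lambda^3(X_mY_m)^2}\sim\frac{4(\lambda-1)^6}{\lambda^3\Delta^4m^4}=\frac{4\lambda(\lambda-1)^2}{(\lambda+1)^4m^4}.
\]
Since $m\sim l/6$, this proves \eqref{eq:law}. Summing logarithms along each residue class modulo $6$ gives the formula for $\|\g_k\|$.

The monotonicity statement follows from \eqref{eq:ratios} when $\lambda\ne2$. When $\lambda=2$, the first of the six steps multiplies $|\g^{(1)}|$ by $\xi F=F/(F-2)=1+(2+o(1))/Y_m$. Before that step, $\|\g\|/|\g^{(1)}|=1+O(X_m^{-2})$. So the norm increases at that step for all large $m$.
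\end{proof}

\begin{remark}
The constant $Q$ does not depend on the initial data. It is at most $324$ and tends to zero as $\lambda\to\infty$. Along these runs $1+\sin\theta_k\to1$, so $\alpha_k^L/\alpha_k^{BB1}\to1$.

Nevertheless, no infinite LEFT run attains the doubly exponential decay of BB. For exceptional runs, \eqref{eq:var} and Lemma~\ref{lem:null} give $\|\g_k\|\ge e^{-Ck^2}$. The same bound holds for stationary runs and for runs that enter $\Omega$. Hence every infinite LEFT run has R-order exactly one.
\end{remark}

\subsection{Analysis of the RIGHT method}
For the RIGHT method, Lemma~\ref{lem:rec} gives
\begin{equation}\label{eq:zR}
z_{k+2}=z_{k+1}-z_k-\psi_k,\qquad z_{k+3}=-z_k-\psi_k-\psi_{k+1}.
\end{equation}
The leading drift now has the opposite sign. When $\lambda$ is close to $1$, it is balanced by a term of the next order.

\begin{theorem}\label{thm:right}
There is $\lambda_0>1$ with the following property. For problem \eqref{eq:quad} with $1<\lambda<\lambda_0$, there are $\gamma>0$ and a nonempty open set of initial data on which the RIGHT method converges R-linearly and $\|\g_{k+1}\|\ge\gamma\|\g_k\|>0$ for all $k$.
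\end{theorem}
\begin{proof}
Put $L=\log\lambda=-2\bar z$ and $\tau_k=|z_k-\bar z|$. By \eqref{eq:psi}, $\psi_k=\Psi(\tau_k)$, where $\sinh\Psi(\tau)=\cosh(L/2)/\sinh\tau$. If $e^{-\tau}=O(L)$ and $t=O(L)$ as $L\to0$, then
\begin{equation}\label{eq:Psi}
\Psi(\tau)=2e^{-\tau}(1+O(L)),\qquad \Psi(\tau+t)-\Psi(\tau)=-t\,\Psi(\tau)(1+O(L)).
\end{equation}
Let $\mathcal K$ be the compact set of states with $z_1,z_2<\bar z$ and
\[
\psi_1=L+aL^2,\qquad\psi_2=\tfrac12bL^3,\qquad |a|\le\tfrac1{16},\qquad|b-\tfrac12|\le\tfrac14.
\]
All estimates below are uniform on $\mathcal K$. From \eqref{eq:zR}, $z_3<\bar z$ and $\tau_3=\tau_2-\tau_1+O(L)$. Hence $\psi_3=bL^2+O(L^3)$. For $k=1,2,3$ we have $z_{k+3}>\bar z$ and $\tau_{k+3}=\tau_k+L-\psi_k-\psi_{k+1}$, so
\[
D_k:=\psi_{k+3}-\psi_k=\psi_k(\psi_k+\psi_{k+1}-L)(1+O(L)).
\]
Using $\psi_4=\psi_1+D_1$, we find successively
\[
D_1=aL^3+O(L^4),\qquad D_2=-\tfrac12bL^4+O(L^5),\qquad D_3=b(a+b)L^4+O(L^5).
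\]
Next, $z_7,z_8<\bar z$, with $\tau_7=\tau_1+D_1+D_2$ and $\tau_8=\tau_2+D_2+D_3$. By \eqref{eq:Psi}, the parameters of $(z_7,z_8)$ are
\[
a'=a-L^2\bigl(a+O(L)\bigr),\qquad b'=b-L^4\bigl(b^2(a+b-\tfrac12)+O(L)\bigr).
\]
For small $L$, the parameter $a$ moves toward $0$ when $|a|\ge\frac1{32}$, and $b$ moves toward $\frac12$ when $|b-\frac12|\ge\frac18$. All displacements are $O(L^2)$. Thus $\mathcal K$ is invariant under six steps. It has nonempty interior, so by \eqref{eq:init} it is reached from a nonempty open set of initial data.

Along these runs, $r_k$ remains in a fixed compact subset of $(0,\infty)$. Both components of $\g_k$ are therefore comparable to $\|\g_k\|$. The lower bound follows from
\begin{equation}\label{eq:minmax}
\max\{|1-1/\alpha|,\,|1-\lambda/\alpha|\}\ge\frac{\lambda-1}{\lambda+1}\qquad(\alpha>0).
\end{equation}
Finally, $\alpha_k^R=(1+\sin\theta_k)\alpha_k^{BB2}\in[1,2\lambda]$. So $|\g_k^{(2)}|$ is multiplied by at most $1-1/(2\lambda)$ at each step $k\ge2$, which gives R-linear convergence.
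\end{proof}

\section{Nonquadratic functions}\label{sec:non}
Let $f$ be twice continuously differentiable near $\x_*\in\mathbb{R}^2$, with $\nabla f(\x_*)=\mathbf 0$ and $\nabla^2f(\x_*)=A$ as in \eqref{eq:quad}. Put $A_k=\int_0^1\nabla^2f(\x_k+t\sss_k)\,dt$. Near $\x_*$, the LEFT method reads
\begin{equation}\label{eq:non}
\g_{k+1}=(I-\alpha_k^{-1}A_k)\g_k,\qquad\alpha_{k+1}=\ell(A_k,\g_k),
\end{equation}
where
\[
\ell(B,\g)=\frac{\g^{\T}B\g}{\g^{\T}\g}\Bigl(1+\frac{|\det(\g,B\g)|}{\|\g\|\,\|B\g\|}\Bigr)^{-1}.
\]
For $B$ near $A$, this function takes values in $[1/4,2\lambda]$ and is Lipschitz in $B$, uniformly in $\g\neq\mathbf 0$. Therefore
\begin{equation}\label{eq:pert}
\g_{k+2}=\Bigl(I-\frac{A}{\ell(A,\g_k)}\Bigr)\g_{k+1}+O\bigl((\|A_k-A\|+\|A_{k+1}-A\|)\,\|\g_{k+1}\|\bigr).
\end{equation}
We compare the run with its quadratic model over finitely many steps, as is standard for BB methods \cite{DHSZ,YY}. We also use the fact that the equilibrium has no other preimage. Gu \cite{Gu} uses the analogous fact for BB1.

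\begin{theorem}\label{thm:non}
Under these assumptions, the following hold.
\begin{enumerate}
\item Every infinite LEFT run converging to $\x_*$ satisfies either $\alpha_k\to(\lambda+1)/2$ or $\|\g_k\|^{1/k}\to0$.
\item If $\nabla^2f$ is Lipschitz near $\x_*$, there is a nonempty open set of initial data on which the LEFT run converges to $\x_*$ and satisfies \eqref{eq:law}.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Here $A_k\to A$. Write $\zeta_k=(z_k,z_{k+1})$, allowing infinite entries, and let $\zeta^*=(z^*,z^*)$. By \eqref{eq:char}, the local inverse $G^{-1}$ is a contraction near $\zeta^*$ in a suitable norm. Let $\mathcal U$ be a small ball about $\zeta^*$ in that norm.

Suppose $\zeta_{k+1}\in\mathcal U$. By \eqref{eq:minmax}, the main term in \eqref{eq:pert} has norm comparable to $\|\g_{k+1}\|$. Hence $F(r_k)=r_{k+2}/r_{k+1}+o(1)$ as $k\to\infty$. The function $F$ extends to a continuous self-map of $[0,\infty]$ that equals $1$ only at $r^*$. It follows that $\zeta_k=G^{-1}(\zeta_{k+1})+o(1)$, so $\zeta_k\in\mathcal U$ if $k$ is large. By backward induction, a run that visits $\mathcal U$ infinitely often lies in $\mathcal U$ for all large $k$. Thus, if $\zeta^*$ is a limit point, then $\zeta_k\to\zeta^*$ and $\alpha_k\to(\lambda+1)/2$.

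Otherwise, let $\Sigma$ be the compact set of limit points of $(\g_k/\|\g_k\|,\alpha_k)$. No point of $\Sigma$ starts a stationary run of the quadratic model. Fix $\eta\in(0,1)$. By Theorem~\ref{thm:all}, the model run from each point of $\Sigma$ has gradient norm less than $\eta^n$ after some number $n\ge1$ of steps, with all earlier gradients nonzero. This includes the runs that terminate.

By continuity of \eqref{eq:non}, the strict inequality persists for nearby states and for matrices near $A$. By compactness, there is $n_0$ such that every large $k$ admits $n\in\{1,\dots,n_0\}$ with $\|\g_{k+n}\|<\eta^n\|\g_k\|$. The one-step ratios are bounded, so $\limsup\|\g_k\|^{1/k}\le\eta$. Since $\eta$ is arbitrary, the claim follows.

(2) Suppose that $\x_k$ is near $\x_*$ and that
\begin{equation}\label{eq:hyp}
\alpha_k\in[1/4,2\lambda],\qquad(r_k,r_{k+1})=(X,P)\in\Omega,\qquad\|\g_k\|<P^{-4}.
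\end{equation}
We have $\|\x_k-\x_*\|\asymp\|\g_k\|$. If $M$ is large, the next seven iterates therefore stay within $O(P^{-4})$ of $\x_*$. For $l=k,\dots,k+5$, the error in \eqref{eq:pert} at index $l$ is thus $O(P^{-4}\|\g_{l+1}\|)$.

We argue by induction on $l$ that the run follows the pattern in the proof of Lemma~\ref{lem:trap}. On that pattern, $r_l$ and $r_{l+1}$ lie in $[1/(2P),2P]$, and $r_l$ is bounded away from $\bar r$. The two multipliers $\xi(r_l)$ and $\xi(r_l)F(r_l)$ are then at least $1/(CP)$. Hence each component of the main term in \eqref{eq:pert} has modulus at least $\|\g_{l+1}\|/(CP^2)$. So \eqref{eq:rec} and \eqref{eq:xi} hold at index $l$ up to factors $1+O(P^{-2})$, which continues the induction.

These factors are absorbed by the error terms in \eqref{eq:drift}. The computation of \eqref{eq:ratios} also gives $\|\g_{k+6}\|=O(P^{-2})\|\g_k\|$, while $P'\le2P$. For large $M$, condition \eqref{eq:hyp} therefore holds again at $k+6$. The factors $1+O(P^{-2})$ tend to $1$, so \eqref{eq:pattern}, \eqref{eq:ratios} and \eqref{eq:law} follow as before.

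To obtain \eqref{eq:hyp} at $k=1$, choose initial data with $\alpha_1\in(1,\lambda)$ for which the quadratic model has $(r_1,r_2)\in\Omega$, and scale down $\x_1-\x_*$. The condition then holds on a neighborhood of these data.
\end{proof}

\section{Conclusions and Discussion}
In the plane, the LEFT step keeps the superlinear convergence of BB but changes its type from doubly exponential to factorial. The generic exponent is $2/3$, and the sharp exponent over all nonstationary runs is $1/3$. With an exact first step, the LEFT method terminates or is superlinear from every starting point, whereas BB1 has linearly convergent exceptions \cite{Dai,YY}. The attracting equilibrium of the frozen model in \cite{Xu} has no counterpart in the actual LEFT method.

Three questions remain open. First, the null set in Theorem~\ref{thm:generic} is taken jointly in $(\x_1,\alpha_1)$, and we have not shown that the exponent $2/3$ holds for almost every $\x_1$ when the first step is exact. Second, Theorem~\ref{thm:right} covers only condition numbers close to one. Third, our results concern two distinct eigenvalues, and we do not know whether the LEFT method can be superlinear on an open set when there are three or more.

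\end{document}
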